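# Bounded Overshoot and the 1/t Rate for Optimal Consensus in Finite Dimension over Uniformly Strongly Connected Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many distributed algorithms combine Laplacian averaging with a projection onto a private convex set or a gradient step on a private cost. Laplacian differential inequalities explain why such algorithms converge, but give no convergence rate. We obtain the optimal rate for agents in $\mathbb R^d$ with non-negative smooth convex costs, interacting over a uniformly strongly connected digraph with bounded weights. The error, defined as the squared disagreement plus the largest cost, never exceeds $C^d$ times any of its earlier values, where $C$ depends only on the network's constants. If the costs have a common zero and the gain is constant, the error of the current state is therefore $O(1/t)$, and $o(1/t)$ along each solution. If they have none, it is asymptotically within a factor $C^d$ of the best possible value. No error bound, compactness or weight balance is assumed. An example with three agents shows that neither the order $1/t$ nor the exponential dependence on $d$ can be improved in the worst case. The upper bounds extend to discrete-time projected consensus and to almost cyclic projections.

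**Keywords:** multi-agent systems, distributed optimization, differential inequality, convex feasibility, convergence rate

## 1. Introduction

A basic task in distributed computation is to agree on a point that satisfies the constraints of all agents, when agent $i$ knows only its own closed convex set $\Omega_i\subseteq\mathbb R^d$. Linear equations, localization problems and the fitting of a model to scattered data can all be put in this form. The standard method combines averaging with projection. It was studied in discrete time by Nedić et al. (2010) and in continuous time, under the name *optimal consensus*, by Shi et al. (2013). We consider the more general protocol

$$\dot\xi_i(t)=\sum_{j=1}^Na_{ij}(t)\big(\xi_j(t)-\xi_i(t)\big)-\gamma(t)\nabla f_i(\xi_i(t)),\qquad i=1,\dots,N.\tag{1}$$

Optimal consensus corresponds to $\gamma\equiv1$ and $f_i=\frac12\operatorname{dist}(\cdot,\Omega_i)^2$.

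Proskurnikov and Cao (2017) showed that optimal consensus, along with several other algorithms, reduces to the differential inequality

$$\dot x(t)\le-L(t)x(t),\tag{2}$$

where $L(t)$ is the Laplacian of the interaction graph. If the graph is uniformly strongly connected, all bounded solutions of (2) converge to consensus. Discrete-time counterparts are found in (Proskurnikov et al., 2020; Fullmer and Morse, 2018). These results are qualitative, and Proskurnikov and Cao left the convergence rate as an open problem.

The published rates for such algorithms are mainly of three kinds. The first kind requires an error bound, that is, a regularity property of the sets, and its constants depend on that bound (Bauschke and Borwein, 1996; Nedić and Liu, 2017; Borwein et al., 2017). The second concerns time averages of the states (Koloskova et al., 2020). The third applies to iterations of one fixed averaged operator, whose residual is both summable and monotone (Davis and Yin, 2016). When the graph switches, summability survives but monotonicity is lost. An error that has become small may grow again, and summability does not say how much or how late.

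In this paper we prove that, in finite dimension, monotonicity survives up to a constant factor. We assume bounded weights, uniform strong connectivity, and non-negative convex costs with Lipschitz gradients. The factor depends on the network's constants and on $d$, but not on the sets or costs. It yields the optimal $1/t$ bound for the squared disagreement and constraint violation of the current states. It also covers problems without a common solution, where (2) is unavailable. To the best of our knowledge, these conclusions are new even for almost cyclic projections onto arbitrary convex sets.

The proof replaces (2) by a family of disturbed inequalities, one for each comparison point $y\in\mathbb R^d$, and takes these points from the trajectory's own past. A large overshoot then produces a long sequence of points, each of which is approached monotonically by its successors. We show that such a sequence has $O(d)$ terms.

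Several ideas are borrowed. Weighting by absolute probabilities follows Touri and Nedić (2014) and Nedić and Liu (2017). Comparison with past iterates is used in last-iterate analysis by Shamir and Zhang (2013) and Attia et al. (2025). The use of finite dimension to constrain curves with monotone distances is familiar from self-contracted curves (Manselli and Pucci, 1991). Closest in spirit is the question of Koren and Segal (2020) on the last iterate of the centralized subgradient method in fixed dimension, recently analyzed by Beretta et al. (2026). That question concerns the additive error for a single Lipschitz function, whereas our estimate is multiplicative and holds for a switching network. We do not use their results, and we claim no priority for the geometric lemma taken in isolation.

Section 2 fixes the notation. Section 3 states the main theorems, and Section 4 applies them. The proofs are collected in Section 5, and Section 6 lists the remaining questions.

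## 2. Preliminaries and notation

The Euclidean norm and inner product are denoted by $|\cdot|$ and $\langle\cdot,\cdot\rangle$, and $\mathbf 1$ is the vector of ones. Inequalities between vectors or matrices are entrywise.

By a *cost* we mean a convex differentiable function $f:\mathbb R^d\to[0,\infty)$ with a $1$-Lipschitz gradient. The main example is $f=\frac12d_\Omega^2$, where $d_\Omega$ is the distance to a non-empty closed convex set $\Omega$. In this case $u-\nabla f(u)$ is the projection $P_\Omega(u)$.

Each cost satisfies (Nesterov, 2004, Theorem 2.1.5)

$$\tfrac12|\nabla f(u)-\nabla f(v)|^2\le f(u)-f(v)-\langle\nabla f(v),u-v\rangle\le\tfrac12|u-v|^2.\tag{3}$$

The upper bound with $u=v-\nabla f(v)$ gives the first inequality below. Combining it with the upper bound gives the second:

$$|\nabla f(v)|^2\le2f(v),\qquad f(u)\le2f(v)+|u-v|^2.\tag{4}$$

For $\gamma\in[0,1]$ one also has

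$$|u-\gamma\nabla f(u)-y|^2\le|u-y|^2-\gamma f(u)+6\gamma f(y).\tag{5}$$

Indeed, let $g=\nabla f(u)$ and $g'=\nabla f(y)$. By the lower bound in (3), the left side of (5) minus $|u-y|^2$ is at most $\gamma[2f(y)-2f(u)-|g-g'|^2+|g|^2]$. Furthermore, $|g|^2-|g-g'|^2\le\frac12|g|^2+2|g'|^2\le f(u)+4f(y)$.

A time-varying graph on $N\ge2$ nodes is given by measurable weights $a_{ij}(t)\ge0$ with $a_{ii}=0$. Its Laplacian acts by $(L(t)x)_i=\sum_ja_{ij}(t)(x_i-x_j)$. The transition matrix $\Phi(t,s)$ of $\dot x=-L(t)x$ is row-stochastic for $t\ge s$.

**Definition 1.** The graph is *uniformly strongly connected* (USC) with constants $T,\delta>0$ if, for each $s\ge0$, the arcs $(j,i)$ with $\int_s^{s+T}a_{ij}(t)\,dt\ge\delta$ form a strongly connected graph.

## 3. Overshoot and Convergence Rate

The theorems of this section are proved in Section 5. We use two assumptions.

**Assumption 1.** The weights satisfy $a_{ij}(t)\le\bar a$, and the graph is USC with constants $T,\delta$.

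**Assumption 2.** The functions $f_1,\dots,f_N$ are costs, and the gain $\gamma(t)\in[0,1]$ is measurable.

The solutions of (1) then exist for all $t\ge0$. Put

$$F(y)=\max_if_i(y),\qquad D(t)=\max_{i,j}|\xi_i(t)-\xi_j(t)|,\qquad\Gamma(t)=\int_0^t\gamma(s)\,ds,$$

and define the *error*

$$\mathcal E(t)=D(t)^2+\max_iF(\xi_i(t)).$$

In optimal consensus, a small error means that each agent is close to all other agents and to all the sets.

The inequality (2) alone cannot give a convergence rate.

**Example 1.** Let $N=2$ and $a_{12}=a_{21}=1$. Take $x(t)=(2,2)^\top$ for $t\le t_0$. Let $\dot x=-Lx-(1,0)^\top$ on $[t_0,t_0+1]$ and $\dot x=-Lx$ afterwards. This solution of (2) stays in $[1,2]^2$. Its disagreement is zero at time $t_0$ and $(1-e^{-2})/2$ at time $t_0+1$, however large $t_0$ is.

The protocol (1) carries more information. For *every* $y\in\mathbb R^d$, the functions $x_i^y=|\xi_i-y|^2$ satisfy

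$$\dot x_i^y\le-(Lx^y)_i-\Delta_i+2\gamma F(y),\qquad\Delta_i=\sum_ja_{ij}|\xi_j-\xi_i|^2+2\gamma f_i(\xi_i).\tag{6}$$

This follows from the identity $2\langle\xi_j-\xi_i,\xi_i-y\rangle=x_j^y-x_i^y-|\xi_j-\xi_i|^2$ and the convexity inequality $\langle\nabla f_i(\xi_i),\xi_i-y\rangle\ge f_i(\xi_i)-f_i(y)$. Our main result is that the whole family (6) excludes the behavior of Example 1.

**Theorem 1.** *Let Assumptions 1 and 2 hold. There is a constant $C$, depending only on $N,\bar a,T,\delta$, such that every solution of (1) in $\mathbb R^d$ satisfies*

$$\mathcal E(t)\le C^d\,\mathcal E(s)\qquad\text{for all }t\ge s\ge0,\tag{7}$$

$$\mathcal E(t)\le C^d\left(F(y)+\frac{\max_i|\xi_i(0)-y|^2}{1+\Gamma(t)}\right)\qquad\text{for all }t\ge0,\ y\in\mathbb R^d.\tag{8}$$

*If $F$ has a zero and $\Gamma(t)\to\infty$, then $\Gamma(t)\mathcal E(t)\to0$.*

The bounds (7) and (8) do not require the costs to attain their infima or the solution to be bounded. By (4) and (7), all gradients stay bounded along the solution, so this need not be assumed.

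The order of decay and the exponential dependence on $d$ are both unavoidable, even for linear equations on an undirected graph that is always connected.

**Theorem 2.** *Let $N=3$, $\gamma\equiv1$, $a_{ij}=a_{ji}$ and $a_{12}=0$, and let $(a_{13},a_{23})$ switch between $(1,\frac1{25})$ and $(\frac1{25},1)$. There is an absolute constant $c>0$ with the following property. For each $d\ge2$ and each $t\ge t_0(d)$, there are a switching signal, linear subspaces $\Omega_i\subseteq\mathbb R^d$ and initial states with $|\xi_i(0)|=1$ such that, for $f_i=\frac12d_{\Omega_i}^2$,*

$$\mathcal E(t)\ge c\,(4/3)^d\max\{\mathcal E(0),\,1/t\}.$$

For this class of networks, the worst value of $t\,\mathcal E(t)$ at large $t$ therefore lies between two exponentials in $d$. In particular, Theorem 1 has no dimension-free version.

The connectivity assumption is necessary for any rate that is uniform in the starting time.

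**Proposition 1.** *Let the weights be bounded, $\gamma\equiv1$ and $d=1$. Suppose that there is a function $\varphi$, with $\varphi(\tau)\to0$ as $\tau\to\infty$, such that*
$$\mathcal E(s+\tau)\le\varphi(\tau)\max_i|\xi_i(s)|^2$$
*for all $s,\tau\ge0$, all closed intervals $\Omega_i\ni0$ and all solutions of (1) with $f_i=\frac12d^2_{\Omega_i}$. Then the graph is USC.*

Theorem 1 is derived from the following statement about recurrent inequalities, which involves neither graphs nor convexity.

**Theorem 3.** *Let $F:\mathbb R^d\to[0,\infty)$ satisfy $F(u)\le2F(v)+|u-v|^2$ for all $u,v$. Given $z_k\in\mathbb R^d$ and $\sigma_k\ge0$, put*
$$V_k(y)=|z_k-y|^2+\sigma_k^2,\qquad E_k=F(z_k)+\sigma_k^2.$$
*Suppose that, for some $K\ge1$ and $\alpha_k\in[0,1]$,*

$$V_{k+1}(y)\le V_k(y)-\alpha_k\big(E_k-KF(y)\big)\qquad\text{for all }k\ge0,\ y\in\mathbb R^d.\tag{9}$$

*Let $H=(K+2)^{10^5d}$ and $A_m=\sum_{k<m}\alpha_k$. Then, for all $m\ge k$ and all $y$,*

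$$E_m\le HE_k,\qquad E_m\le2H\left(KF(y)+\frac{V_0(y)}{1+A_m}\right).\tag{10}$$

*If $F$ has a zero and $A_m\to\infty$, then $A_mE_m\to0$.*

**Remark 1.** The numerical constants have not been optimized. The error measures distances to the individual sets, and we claim no rate for the distance to their intersection.

## 4. Examples and Applications

We now specialize the results to three standard algorithms.

### 4.1. Optimal consensus with compatible and incompatible constraints

Let $\gamma\equiv1$ and $f_i=\frac12d_{\Omega_i}^2$. If the sets have a common point, Theorem 1 gives

$$|\xi_i(t)-\xi_j(t)|+d_{\Omega_j}(\xi_i(t))=o(t^{-1/2})\qquad\text{for all }i,j.$$

The sets may be unbounded and may touch to infinite order.

Without a common point, the behavior is governed by the incompatibility level $F_*=\inf_yF(y)$.

**Corollary 1.** *Let Assumptions 1 and 2 hold and $\Gamma(t)\to\infty$. Then, with $C$ depending only on $N,\bar a,T,\delta$,*

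$$F_*\le\liminf_{t\to\infty}\mathcal E(t)\le\limsup_{t\to\infty}\mathcal E(t)\le C^dF_*,\qquad\limsup_{t\to\infty}D(t)^2\le C^dF_*\limsup_{t\to\infty}\gamma(t)^2.$$

*Proof.* The first claim follows from $\mathcal E\ge F_*$ and (8). For the second, let $T'=(N-1)T$. By Step 1 of Section 5.2, all entries of $\Phi(t+T',t)$ are at least some $\pi_*>0$. Variation of constants and (4) give
$$D(t+T')\le(1-\pi_*)D(t)+2T'\sup_{[t,t+T']}\gamma\sqrt{2\mathcal E}.$$
The function $D$ is bounded by (7), so it remains to take upper limits. $\square$

This gives a dichotomy. If $F_*=0$, the error of every solution tends to zero, even if the sets meet only "at infinity". Otherwise, the error of every solution eventually stays between two fixed multiples of $F_*$.

### 4.2. Discrete-time projected consensus and distributed gradient descent

Consider the algorithm

$$p_j(k)=\xi_j(k)-\gamma(k)\nabla f_j(\xi_j(k)),\qquad\xi_i(k+1)=\sum_jw_{ij}(k)p_j(k).\tag{11}$$

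For $\gamma\equiv1$ and $f_j=\frac12d^2_{\Omega_j}$, the points $p_j(k)$ follow the projected consensus algorithm of Nedić et al. (2010). They lie within $\sqrt{2\mathcal E(k)}$ of $\xi_j(k)$.

**Theorem 4.** *Let $f_j$ be costs and $\gamma(k)\in[0,1]$. Let $W(k)=(w_{ij}(k))$ be row-stochastic, with $w_{ii}(k)\ge\delta>0$. Suppose that, for each $k$, the arcs $(j,i)$ with $\sum_{l=k}^{k+T-1}w_{ij}(l)\ge\delta$ form a strongly connected graph. Then all conclusions of Theorem 1 hold for (11), with $\Gamma(k)=\sum_{l<k}\gamma(l)$ and $C$ depending only on $N,T,\delta$.*

The proof is given in Section 5.3. The matrices need not be doubly stochastic.

### 4.3. Almost cyclic projections

Consider the iteration $z_{k+1}=z_k-\nabla f_{i_k}(z_k)$, where each index occurs among any $T$ consecutive values of $i_k$. For squared distances this is the classical method $z_{k+1}=P_{\Omega_{i_k}}(z_k)$.

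**Corollary 2.** *For any costs on $\mathbb R^d$, any $m\ge k$ and any $y$,*
$$F(z_m)\le C^d\min\left\{F(z_k),\ F(y)+\frac{|z_0-y|^2}{1+m}\right\},$$
*where $C$ depends only on $T$. If $F$ has a zero, then $F(z_m)=o(1/m)$.*

*Proof.* Let $I=\sum_{l=k}^{k+T-1}f_{i_l}(z_l)$. By (4), $|z_l-z_k|^2\le2TI$ for $k\le l\le k+T$. Every cost is used in this window, so (4) also gives $F(z_k)\le2I+2TI\le4TI$. Summing (5), we get
$$|z_{k+T}-y|^2\le|z_k-y|^2-\frac1{4T}\big(F(z_k)-24T^2F(y)\big).$$
Thus Theorem 3, with all $\sigma$'s equal to zero, applies to every $T$-th iterate. For the intermediate iterates, (5) with $y=z_k$ gives $|z_l-z_k|^2\le6TF(z_k)$, and hence $F(z_l)\le8TF(z_k)$. $\square$

## 5. Proofs of the Main Results

The dimension enters only through the following lemma. Its last step is the trace bound on the rank, used for instance by Alon (2009).

**Lemma 1.** *Let $\sigma>0$, $z_0,\dots,z_n\in\mathbb R^d$ and $\sigma_0,\dots,\sigma_n\in[0,\sigma]$. Suppose that, for each $k<n$, one has $|z_{k+1}-z_k|\ge\sigma$ and the numbers*
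$$q_{kl}=|z_l-z_k|^2+\sigma_l^2,\qquad l=k+1,\dots,n,$$
*are non-increasing in $l$. Then $n\le44800\,d$.*

*Proof.* We show that the normalized steps are nearly orthogonal on average.

*Step 1: scales.* Translate so that $z_n=0$. Put $v_k=z_{k+1}-z_k$ and $r_k=\max_{l\ge k}|z_l|$. The sequence $r_k$ is non-increasing. For $l>k$ we have $|z_l-z_k|^2\le q_{k,k+1}\le2|v_k|^2$, and this includes $l=n$. Hence

$$\sigma\le|v_k|\le2r_k,\qquad r_k^2\le8|v_k|^2\qquad(k<n).\tag{12}$$

For $k<l<n$ we have $\sigma_l^2\le4r_l^2$, so

$$0\le q_{kl}-q_{kn}=|z_l|^2+\sigma_l^2-\sigma_n^2-2\langle z_k,z_l\rangle\le5r_l^2-2\langle z_k,z_l\rangle.\tag{13}$$

*Step 2: a Bessel inequality across scales.* Fix $k\le n-2$ and put $l_1=k+1$. While $l_j<n$, let $l_{j+1}$ be the first index $l>l_j$ with $r_l\le r_{l_j}/2$. Since $r_n=0$, this ends with $l_{J+1}=n$. For $j\le J$, let $b_j=z_{l_j}/r_{l_j}$. Then $|b_j|\le1$, and (13) applied to the pair $l_i<l_j$ gives
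$$\langle b_i,b_j\rangle\le\frac52\,\frac{r_{l_j}}{r_{l_i}}\le\frac52\,2^{-(j-i)}\qquad(i<j).$$

Write the Gram matrix of the $b_j$ as $B=B^+-B^-$, where $B^\pm$ are its entrywise positive and negative parts. The row sums of the symmetric matrix $B^+$ are at most $6$, so $\|B^+\|\le6$. By the Perron–Frobenius theorem, there is a unit vector $w$ with $w^\top B^-w=\|B^-\|$. Since $w^\top Bw\ge0$, we get $\|B^-\|\le6$. Thus $\|B\|\le12$, and

$$\sum_j\langle z_k,b_j\rangle^2\le12r_k^2.\tag{14}$$

*Step 3: monotonicity within a scale.* For $k<l<n$, put $m_{kl}=q_{kl}-q_{k,l+1}\ge0$. On the block $l_j\le l<l_{j+1}$ we have $r_l>r_{l_j}/2$, and the $m_{kl}$ sum to at most $q_{kl_j}-q_{kn}$. By (13) and (14),

$$\sum_{l=k+1}^{n-1}\frac{m_{kl}^2}{r_l^2}\le4\sum_j\frac{(q_{kl_j}-q_{kn})^2}{r_{l_j}^2}\le4\sum_j\big(50r_{l_j}^2+8\langle z_k,b_j\rangle^2\big)\le652\,r_k^2.\tag{15}$$

Here we used $\sum_jr_{l_j}^2\le\frac43r_k^2$.

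*Step 4: the trace bound.* Let $u_k=v_k/r_k$ for $0\le k<n$. By (12), $\frac18\le|u_k|^2\le4$. For $k+2\le l<n$, expanding the squares gives
$$2\langle v_k,v_l\rangle=m_{k+1,l}-m_{kl}.$$
Both numbers on the right are non-negative, so $4\langle v_k,v_l\rangle^2\le m_{k+1,l}^2+m_{kl}^2$. Applying (15) to $k$ and $k+1$ gives $\sum_{l\ge k+2}\langle u_k,u_l\rangle^2\le326$. Each term with $|k-l|\le1$ is at most $16$.

The $d\times d$ matrix $S=\sum_ku_ku_k^\top$ therefore satisfies
$$\operatorname{tr}S\ge n/8,\qquad\operatorname{tr}S^2=\sum_{k,l}\langle u_k,u_l\rangle^2\le700\,n.$$
The inequality $(\operatorname{tr}S)^2\le d\operatorname{tr}S^2$ finishes the proof. $\square$

### 5.1. Proof of Theorem 3

The hypothesis on $F$ gives

$$E_k\le2F(y)+V_k(y)\qquad\text{for all }y.\tag{16}$$

Put $Q=K+2\ge3$. Using (16) and (9) with $y=z_k$, we get

$$E_{k+1}\le2F(z_k)+\sigma_k^2+KF(z_k)\le QE_k.\tag{17}$$

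By shifting the index, it suffices to prove the first bound in (10) for $k=0$. By (17), we may assume $E_0>0$. Let $n=44800d+1$, and suppose that $E_m>Q^{2n+2}E_0$.

For $j=0,\dots,n$, let $k_j$ be the last index in $[0,m]$ with $E_{k_j}\le Q^{2j}E_0$. Then $k_j<m$. By this choice and (17),
$$E_k>Q^{2j-1}E_0\qquad\text{for }k_j\le k\le m.$$
In particular, $k_0<k_1<\dots<k_n$. For $j<n$ and $k_{j+1}\le k\le m$, it follows that
$$E_k>Q^{2j+1}E_0\ge KF(z_{k_j}).$$
So, by (9), the sequence $V_k(z_{k_j})$ is non-increasing for $k_{j+1}\le k\le m$.

Put $\sigma^2=Q^{2n}E_0$. This number bounds all $\sigma_{k_j}^2$ and all $F(z_{k_j})$. By the monotonicity just proved and (16),
$$|z_{k_{j+1}}-z_{k_j}|^2\ge V_m(z_{k_j})-\sigma^2\ge E_m-3\sigma^2\ge\sigma^2.$$
Thus the points $z_{k_j}$ and numbers $\sigma_{k_j}$ satisfy the hypotheses of Lemma 1, which contradicts the choice of $n$. Since $2n+2\le10^5d$, we conclude that $E_m\le HE_0$.

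Summing (9) gives $\sum_{k<m}\alpha_kE_k\le V_0(y)+KA_mF(y)$. Together with (16), this yields
$$(1+A_m)E_m\le H\Big(E_0+\sum_{k<m}\alpha_kE_k\Big)\le H\big(2V_0(y)+(2+KA_m)F(y)\big),$$
which implies the second bound in (10).

Finally, let $F$ have a zero and $A_m\to\infty$. Then $E_m\to0$ and $\sum_k\alpha_kE_k<\infty$. For each $k$ and $m\ge k$ we have $(A_m-A_k)E_m\le H\sum_{l\ge k}\alpha_lE_l$. Letting $m\to\infty$ and then $k\to\infty$ shows that $A_mE_m\to0$. $\square$

### 5.2. Proof of Theorem 1

In this proof, $C$ denotes varying constants that depend only on $N,\bar a,T,\delta$.

*Step 1: positive weights.* The matrix $N\bar aI-L(t)$ is non-negative. Its transition matrix therefore dominates the first two terms of the Peano–Baker series:
$$e^{N\bar aT}\Phi(s+T,s)\ge I+\int_s^{s+T}\big(N\bar aI-L(t)\big)dt.$$
Hence the entries of $\Phi(s+T,s)$ on the diagonal and on the arcs of Definition 1 are at least $\eta=\min(1,\delta)e^{-N\bar aT}$.

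For fixed $j$, the sets $\{i:\Phi_{ij}(s+kT,s)\ge\eta^k\}$ are thus nested in $k$. By strong connectivity, they grow strictly until they contain all nodes. So all entries of $\Phi(s+(N-1)T,s)$ are at least $\pi_*=\eta^{N-1}$.

For $t\le\tau$, the probability vectors $N^{-1}\Phi(\tau,t)^\top\mathbf 1$ solve $\dot\pi=L(t)^\top\pi$. Choose $\tau\to\infty$ along a sequence for which they converge at $t=0$. The limit is a solution $\pi(t)$ that is a probability vector for all $t\ge0$. Since $\pi(t)^\top=\pi(t')^\top\Phi(t',t)$ for $t'=t+(N-1)T$, we have $\pi_i(t)\ge\pi_*$.

*Step 2: averaging the inequalities.* Define
$$z=\sum_i\pi_i\xi_i,\qquad\sigma^2=\sum_i\pi_i|\xi_i-z|^2,\qquad E=F(z)+\sigma^2,$$
$$V(t,y)=\pi(t)^\top x^y(t)=|z(t)-y|^2+\sigma(t)^2.$$
The function $F$ inherits the second inequality in (4). Also, $|\xi_i-z|\le D$ and $|\xi_i-z|^2\le\sigma^2/\pi_*$. Therefore

$$C^{-1}\mathcal E(t)\le E(t)\le C\mathcal E(t).\tag{18}$$

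Multiply (6) by $\pi_i$ and sum over $i$. The Laplacian term cancels against $\dot\pi$. With $\Delta=\sum_i\Delta_i$, we obtain

$$\partial_tV(t,y)\le-\pi_*\Delta(t)+2\gamma(t)F(y).\tag{19}$$

*Step 3: dissipation controls the error.* Fix $s$, and let $I_s=\int_s^{s+T}\Delta\,dt$ and $\bar\gamma_s=\int_s^{s+T}\gamma\,dt\le T$. By the Cauchy–Schwarz inequality and (4), $|\dot\xi_i|^2\le(N\bar a+1)\Delta$. Hence $|\xi_i(t)-\xi_i(s)|^2\le CI_s$ for $t\in[s,s+T]$. For such $t$, it follows that

$$a_{ij}(t)|\xi_i(s)-\xi_j(s)|^2\le3\Delta(t)+CI_s,\qquad\gamma(t)f_i(\xi_i(s))\le\Delta(t)+CI_s.\tag{20}$$

Integrate both inequalities over $[s,s+T]$. The first gives $|\xi_i(s)-\xi_j(s)|^2\le CI_s$ on each arc of Definition 1, and so $D(s)^2\le CI_s$. The second gives $\bar\gamma_sf_i(\xi_i(s))\le CI_s$. Since $f_i(\xi_j)\le2f_i(\xi_i)+D^2$, we conclude that $\bar\gamma_s\mathcal E(s)\le CI_s$.

*Step 4: sampling.* By (18), (19) and Step 3, there is $c\in(0,\min(1,1/T)]$, depending only on $N,\bar a,T,\delta$, such that
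$$V(s+T,y)\le V(s,y)-c\bar\gamma_s\big(E(s)-2c^{-1}F(y)\big).$$
Thus, for any $s$, the samples at times $s+kT$ satisfy (9) with $K=2/c$ and $\alpha_k=c\bar\gamma_{s+kT}$.

For $t\in[s,s+T]$, the inequality (19) with $y=z(s)$ gives
$$E(t)\le2F(z(s))+V(t,z(s))\le(2+2T)E(s).$$
For the samples starting at $0$ and $mT\le t<(m+1)T$, we also have $1+\Gamma(t)\le C(1+A_m)$. All claims now follow from Theorem 3 and (18). $\square$

### 5.3. Proof of Theorem 4

In a product of $T$ consecutive matrices $W(k)$, the entries on the diagonal and on the specified arcs are at least $\delta^T/T$. Step 1 above, with a diagonal subsequence argument, gives probability vectors satisfying
$$\pi(k)^\top=\pi(k+1)^\top W(k),\qquad\pi_i(k)\ge\pi_*=(\delta^T/T)^{N-1}.$$
Define $z,\sigma,E,V$ as before, so that (18) holds. Write $\xi_i^+=\xi_i(k+1)$ and put
$$\Delta(k)=\sum_{i,j}w_{ij}|p_j-\xi_i^+|^2+\gamma\sum_jf_j(\xi_j).$$
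The identity $|\xi_i^+-y|^2=\sum_jw_{ij}\big(|p_j-y|^2-|p_j-\xi_i^+|^2\big)$ and (5) give the analog of (19):
$$V(k+1,y)\le V(k,y)-\pi_*\Delta(k)+6\gamma(k)F(y).$$

Moreover, $|p_i-\xi_i|^2\le2\Delta$ by (4), and $|\xi_i^+-p_i|^2\le\Delta/\delta$. Hence
$$|\xi_i^+-\xi_i|^2\le C\Delta,\qquad w_{ij}|\xi_j-\xi_i|^2\le C\Delta,\qquad\gamma f_i(\xi_i)\le\Delta.$$
These three bounds imply (20), with $w_{ij}$ in place of $a_{ij}$ and different constants. Steps 3 and 4 now apply with sums in place of integrals. $\square$

### 5.4. Proof of Theorem 2

We may assume $d=2(n+1)$, since an odd dimension is handled by one unconstrained coordinate. We first construct a switched gradient flow and then realize it in the network.

*Step 1: an amplifying flow.* For $z=(z_0,\dots,z_n)$ and a large parameter $\rho$, put
$$u_j=\rho^jz_j,\qquad u_{n+1}=0,\qquad\ell_j(z)=2u_j-u_{j+1},\qquad\Psi(z)=\sum_{j=0}^n\kappa_j\ell_j(z)^2.$$
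The coefficients $\kappa_j$ equal $\frac13$ for $j$ of one parity and $\frac1{27}$ for the other. A switch exchanges the two parities. Consider $dz/ds=-\nabla\Psi(z)$, that is,
$$du_j/ds=-\rho^{2j}\,\partial\Psi/\partial u_j.$$

As a function of $u$, the form $\Psi$ is positive definite and independent of $\rho$. It decreases between switches and grows by a factor of at most $9$ at a switch. We start from $z=(1,0,\dots,0)$ and use at most $n$ switches, so $u$ is bounded uniformly in $\rho$.

First run the flow for time $\frac16$. Since $|z(s)-z(0)|^2\le s\Psi(z(0))\le\frac29$, at the end we have $u_0\ge\frac12$.

Next, for $k=0,\dots,n-1$, run it for time $\rho^{-2k-1}$ with $\kappa_k=\frac13$ and $\kappa_{k+1}=\frac1{27}$. During this stage, $u_0,\dots,u_k$ change by $O(1/\rho)$. Also,
$$d\Psi/ds\le-\rho^{2k+2}\sum_{j>k}(\partial\Psi/\partial u_j)^2,$$
so the last sum is $O(1/\rho)$ at some instant of the stage. From that instant on, $\Psi$ is within $o(1)$ of its minimum over $u_{k+1},\dots,u_n$. By positive definiteness, these variables end the stage within $o(1)$ of the minimizer, as $\rho\to\infty$.

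The minimization amounts to minimizing $\sum_{j\ge k}\kappa_j\ell_j^2$ subject to $\sum_{j\ge k}2^{k-j}\ell_j=2u_k$. The solution has
$$\ell_k=\frac{2u_k}{S_k},\qquad S_k=\sum_{j\ge k}4^{k-j}\frac{\kappa_k}{\kappa_j}\ge\frac{13}4.$$
Hence stage $k$ ends with $u_{k+1}=\theta_ku_k+o(1)$, where $\theta_k=2(1-1/S_k)\ge\frac{18}{13}>\frac43$.

Fix $\rho$ so large that the total time $s_*$ lies in $[\frac16,1]$ and the final $u_n$ is at least $\frac14(4/3)^n$. Since $\ell_n=2u_n$, we get

$$\Psi(z(s_*))\ge\tfrac1{108}(4/3)^{2n}.\tag{21}$$

*Step 2: the network.* Write points of $\mathbb R^d$ as $(z,w)$ with $z,w\in\mathbb R^{n+1}$. For small $\varepsilon>0$, let
$$\Omega_1=\{w_j=\varepsilon\ell_j(z)\text{ for odd }j\},\qquad\Omega_2=\{w_j=\varepsilon\ell_j(z)\text{ for even }j\},\qquad\Omega_3=\{w=0\}.$$
Between switches, (1) reads $\dot\xi=-M_\varepsilon\xi$, where $M_\varepsilon$ is the symmetric matrix of the form
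$$\Psi_\varepsilon(\xi)=\sum_id_{\Omega_i}(\xi_i)^2+a_{13}|\xi_1-\xi_3|^2+a_{23}|\xi_2-\xi_3|^2.$$

Let $\kappa_j=(2+1/a_{13})^{-1}$ for odd $j$ and $\kappa_j=(2+1/a_{23})^{-1}$ for even $j$. These are the values $\frac13$ and $\frac1{27}$ of Step 1. Denote by $\iota z$ the state in which all three agents are at $(z,0)$. As $\varepsilon\to0$, two properties hold:

- **(a)** If $\xi^\varepsilon\to\xi$ along a sequence on which $\varepsilon^{-2}\Psi_\varepsilon(\xi^\varepsilon)$ is bounded, then $\xi=\iota z$ for some $z$, and $\liminf\varepsilon^{-2}\Psi_\varepsilon(\xi^\varepsilon)\ge\Psi(z)$.
- **(b)** For every $z$, there are $\xi^\varepsilon\to\iota z$ with $\varepsilon^{-2}\Psi_\varepsilon(\xi^\varepsilon)\to\Psi(z)$.

To check them, note that $d_{\Omega_1}(z,w)^2=(1+O(\varepsilon^2))\sum_{j\text{ odd}}(w_j-\varepsilon\ell_j(z))^2$, and likewise for $\Omega_2$. In each coordinate $w_j$, apply the identity
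$$\min_{p,q}\big[p^2+a(q-p)^2+(\ell-q)^2\big]=\frac{\ell^2}{2+1/a}.$$
Here $p$ belongs to agent 3 and $q$ to the other agent that constrains $w_j$. This proves (a). For (b), give all agents the same $z$, use the minimizing $p,q$, and give the remaining agent the value $p$.

*Step 3: passage to the limit.* The vector $(I+\varepsilon^{-2}M_\varepsilon)^{-1}\zeta$ minimizes $\varepsilon^{-2}\Psi_\varepsilon(\xi)+|\xi-\zeta|^2$. By (a) and (b), it converges to $\iota z$, where $z$ minimizes $\Psi(z)+|\iota z-\zeta|^2$.

Write $\Psi(z)=z^\top Mz$. Since $|\iota z|^2=3|z|^2$, the resolvents converge to the operator that acts as $(I+M/3)^{-1}$ on the range of $\iota$ and vanishes on its orthogonal complement. For $s>0$, apply to these symmetric matrices the function $r\mapsto e^{-6s(1/r-1)}$, which extends continuously to $[0,1]$. This gives
$$e^{-6s\varepsilon^{-2}M_\varepsilon}\,\iota\to\iota\,e^{-2sM}.$$

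Start the network from $\iota z(0)$ and use the switching schedule of Step 1, slowed down by the factor $6\varepsilon^{-2}$. At time $t=6s_*\varepsilon^{-2}$, the state converges to $\iota z(s_*)$ as $\varepsilon\to0$. We have $\Psi_\varepsilon\le6\mathcal E$. So (a) and (21) give, for all small $\varepsilon$,
$$\mathcal E(t)\ge c'\varepsilon^2(4/3)^d,$$
with an absolute constant $c'>0$. Finally, $\mathcal E(0)\le2\varepsilon^2$ and $1/t\le\varepsilon^2$, and every sufficiently large $t$ corresponds to some small $\varepsilon$. $\square$

### 5.5. Proof of Proposition 1

Choose $T>0$ with $\varphi(T)<\frac18$, and let $\delta=1/(2N^2)$. Suppose that Definition 1 fails on some interval $[s,s+T]$. Then there is a non-empty proper set of nodes $S$ with
$$\sum_{i\in S,\,j\notin S}\int_s^{s+T}a_{ij}\,dt\le\tfrac12.$$

Take $\Omega_i=\mathbb R$ for $i\in S$, $\Omega_i=\{0\}$ otherwise, and $\xi_i(s)=1$ for all $i$. The states stay in $[0,1]$. Those in $S$ follow a Laplacian flow with a disturbance of total integral at most $\frac12$. Hence they remain at least $\frac12$ up to time $s+T$. Therefore $\mathcal E(s+T)\ge\frac18>\varphi(T)$, a contradiction. $\square$

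## 6. Conclusions

A single Laplacian differential inequality has no convergence rate, but the family of inequalities generated by a distributed convex algorithm in $\mathbb R^d$ does. For non-negative smooth convex costs on uniformly strongly connected graphs with bounded weights, the error is monotone up to a factor $C^d$. With constant gain, this gives the optimal $1/t$ rate for compatible constraints and a constant-factor guarantee for incompatible ones.

The factor must in general be exponential in $d$, but our upper and lower bounds on its base are far apart. It remains open to find the exact base, and to extend the theorem to common fixed points of nonexpansive maps that are not gradient steps.
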